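# Two Coupled Agents Make at Most Ten Threshold Contacts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count how often optimal controls reach their bounds when scalar agents with box constraints are coupled through a convex quadratic cost. For two agents there are at most ten threshold contacts, whatever the horizon, dynamics, weights, bounds and initial state. Ten is attained. A contact can last for a positive time only if the drifts have opposite signs and the initial state is one of two explicit points, and we show that this exception occurs. For all other data, strict complementarity holds almost everywhere for every choice of weights, and the response map of the associated inverse problem is continuously differentiable. For any number of agents with a common nonzero drift, the number of contacts is bounded independently of the horizon and the initial state.

## 1 Introduction and Problem Formulation

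### 1.1 Motivation

Yu and Wang [1] study the recovery of cost weights from a box-constrained optimal trajectory. Their running example has two scalar agents and a feature that penalizes the difference of the two states. When this feature has weight zero, they prove that each switching function meets its thresholds finitely often, which gives strict complementarity. They leave the coupled case to an additional hypothesis or an a posteriori check.

We ask a quantitative question about this model: *how many threshold contacts can there be?* Whenever one agent enters or leaves saturation, the forcing felt by the other changes. This exchange could conceivably go on for as long as the horizon permits. We show that it stops after at most ten contacts.

### 1.2 Related work and positioning

**Switching bounds in time-optimal control.** Feldbaum's theorem [2] bounds the number of switchings by $n-1$ for a controllable single-input system of order $n$ with real spectrum. With dominant complex modes the number grows with the horizon [3]. In both cases the switching function solves an autonomous linear equation. A quadratic state cost destroys this structure, because the saturated control feeds back into the adjoint equation.

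**Piecewise affine optimality systems.** Brunovský [4] constructed regular syntheses for constrained linear-quadratic problems. Sussmann [5], Çamlıbel, Pang and Shen [6], and Shen [7] exclude accumulation of switchings in continuous piecewise affine systems. The bounds in [5, 7] depend on the horizon and on the system, and they do not exclude motion along a threshold. Arc sequences are also the basic objects of continuous-time multiparametric control [8]. Finiteness of the number of breakpoints on a half-line is proved in [9] for first-order flows associated with quadratic programs.

**Sign counting and monotonicity formulas.** Our two-agent proof adapts the sign-change counters of Smillie [10] and Mallet-Paret and Smith [11]. The many-agent proof uses a rescaled energy in the spirit of Weiss [12]. It bounds the length of the radial projection of a trajectory, as is done for gradient flows in [13].

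**Contribution relative to the literature.** Finiteness of the number of arcs on a fixed horizon is therefore known. To our knowledge, the sharp data-independent count, the classification of biactive arcs, and the horizon-independent bound for many agents are new.

### 1.3 Contributions

**(C1) A sharp universal bound.** Two agents make at most ten contacts in total, and ten occur in the model of [1] (Theorem 5).

**(C2) Classification of biactive arcs.** Strict complementarity can fail only on an initial interval on which both agents are at rest and the control is at a vertex of the box (Theorem 6). Example 1 realizes this failure.

**(C3) Consequences for the inverse problem.** Outside the exceptional case, the response map is $C^1$ and every local minimizer is strongly stationary (Corollary 7).

**(C4) Many agents.** For a common nonzero drift and any convex quadratic coupling, the count is bounded uniformly in the horizon and the initial state (Theorem 8).

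Section 2 proves (C1), Section 3 proves (C2) and (C3), and Section 4 treats (C4). The longer technical arguments are in the appendices.

### 1.4 Functional setting

For $y\in H^1(0,T;\mathbb R^d)$ and $u\in L^2(0,T;\mathbb R^d)$, consider

$$
\min\ \frac12\int_0^T\big(y\cdot Qy+\sigma|u|^2\big)\,dt,\qquad \dot y=Ay+Bu,\quad y(0)=y_0,\quad l_i\le u_i\le h_i. \tag{P}
$$

The *competition model* of [1, Section 2.3] is the case $d=2$ with

$$
Q=Q(x)=x_1\begin{pmatrix}1&-1\\-1&1\end{pmatrix}+x_2\begin{pmatrix}c_1&0\\0&c_2\end{pmatrix},\qquad x\in\mathbb R^2_+,\quad c_1,c_2\ge0 .
$$

### 1.5 Standing assumptions

**Assumption 1.** $A=\operatorname{diag}(a_i)$ and $B=\operatorname{diag}(b_i)$ with $b_i\ne0$. The matrix $Q$ is symmetric positive semidefinite, $\sigma>0$, and the bounds are constants with $l_i<0<h_i$.

Let $g_i$ be the projection onto $[l_i,h_i]$, and let $g=(g_i)$. By strong convexity, (P) has a unique solution, characterized by the state equation together with

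$$
u=g(\rho),\qquad \dot\rho=-A\rho+\sigma^{-1}BQy,\qquad \rho(T)=0. \tag{1}
$$

**Definition 1.** A *contact* of agent $i$ is a connected component of $\mathcal T_i=\{t\in[0,T]:\rho_i(t)\in\{l_i,h_i\}\}$. We write $\kappa_i$ for the number of contacts of agent $i$.

The box multiplier is $\sigma(\rho-u)$, so $\mathcal T_i$ is the biactive set of agent $i$. Tangential contacts are counted as well as crossings.

## 2 Turning Points and the Ten-Contact Bound

### 2.1 The time-reversed optimality system

Put $r(s)=\rho(T-s)$, $\eta(s)=-B^{-1}y(T-s)$ and $M=\sigma^{-1}BQB$. Then $r(0)=0$ and

$$
r'=Ar+Z,\qquad \eta'=-A\eta+g(r),\qquad Z:=M\eta . \tag{2}
$$

This system is globally Lipschitz. Conversely, each of its solutions with $r(0)=0$ gives an optimal trajectory for every $T$, with $y_0=-B\eta(T)$.

In Sections 2 and 3 we take $d=2$ and write

$$
M=\begin{pmatrix}q_1&k\\k&q_2\end{pmatrix},\qquad \Delta=\det M,\qquad \delta=a_1-a_2 .
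$$

Replacing $(r_2,\eta_2)$ by its negative and reflecting the second interval, we may assume $k\ge0$. Reflecting both agents leaves $k$ unchanged. Agent $i$ is *free* when $l_i<r_i<h_i$, and $D_i$ denotes the indicator of this event.

Suppose $k>0$, so that $q_1,q_2>0$. For $\{i,j\}=\{1,2\}$ define

$$
m_j=g_j(r_j)+(a_i-a_j)\eta_j,\qquad \gamma_j=a_j^2-a_i^2+\Delta/q_i,\qquad \psi=q_2r_1-kr_2 .
$$

Substitution in (2) gives

$$
Z_i'=-a_iZ_i+q_ig_i(r_i)+km_j,\qquad q_iZ_j=kZ_i+\Delta\eta_j, \tag{3}
$$

$$
m_j'=a_im_j+(k/q_i)Z_i+\gamma_j\eta_j\qquad\text{while agent $j$ is free}, \tag{4}
$$

$$
\psi'=a_2\psi+\delta q_2r_1+\Delta\eta_1=a_1\psi+\delta kr_2+\Delta\eta_1 . \tag{5}
$$

Let $w=r'$, $v=\eta'$, $z=Z'=Mv$ and $n_j=m_j'$. Thus $n_1=D_1w_1-\delta v_1$ and $n_2=D_2w_2+\delta v_2$. Almost everywhere,

$$
\begin{aligned}
&w_i'=a_iw_i+z_i,\qquad v_i'=-a_iv_i+D_iw_i,\qquad z_i'=-a_iz_i+q_iD_iw_i+kn_j,\\
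&n_j'=a_in_j+(k/q_i)z_i+\gamma_jv_j\qquad\text{while agent $j$ is free.}
\end{aligned} \tag{6}
$$

**Lemma 1 (Invariant cones).** Let $k>0$ and $\delta\ge0$, and put $W=(r_1,Z_1,r_2,\eta_2)$, so that $W'=(w_1,z_1,w_2,v_2)$. Each of the componentwise inequalities $W\ge0$, $W\le0$, $W'\ge0$, $W'\le0$ persists once it holds. Moreover, $v\cdot w$ is nondecreasing.

*Proof.* Write $g_i(r_i)=\tilde D_ir_i$ with $0\le\tilde D_i\le1$. By (2) and (3),

$$
\begin{aligned}
r_1'&=a_1r_1+Z_1, & Z_1'&=-a_1Z_1+q_1\tilde D_1r_1+k\tilde D_2r_2+k\delta\eta_2,\\
r_2'&=a_2r_2+(kZ_1+\Delta\eta_2)/q_1, & \eta_2'&=-a_2\eta_2+\tilde D_2r_2 .
\end{aligned}
$$

The off-diagonal coefficients are nonnegative, so this linear system preserves the positive and negative orthants. The vector $W'$ solves the same system with $D_i$ in place of $\tilde D_i$. Finally, $(v\cdot w)'=v\cdot Mv+\sum_iD_iw_i^2\ge0$. ∎

### 2.2 Regular solutions and sign counters

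**Definition 2.** A solution of (2) on $[0,\infty)$ is *regular* if the following hold.

- **(R1)** $k,\delta,\Delta>0$, and $a_1,a_2,\gamma_1,\gamma_2\ne0$.
- **(R2)** At $s=0$ both agents are free, and $|r_1|<\min(\delta,|a_1|)\,|\eta_1|$. For each $i$, the initial values of $r_i,w_i,Z_i$ have the same sign. So do those of $\psi,\psi',\eta_1$.
- **(R3)** The functions $r_i$, $r_i-l_i$, $r_i-h_i$, $\eta_i$, $w_i$, $v_i$, $z_i$, together with $w_j+(a_i-a_j)v_j$ on $\{l_j\le r_j\le h_j\}$, do not vanish at $s=0$. No two of them vanish simultaneously, and each has nonzero derivative at its zeros.

**Lemma 2 (Approximation).** Let $k,\delta\ge0$. Every solution of (2) with $r(0)=0$ is a locally uniform limit of regular solutions of systems with the same box and with coefficients $(A^{(n)},M^{(n)})\to(A,M)$, where $a_1^{(n)}\le a_1$.

The proof is in Appendix A. Let $\operatorname{var}(\cdot)$ be the number of sign changes in a finite sequence of nonzero numbers.

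**Lemma 3 (Counters).** Along a regular solution, each quantity below is defined except at isolated times and is nonincreasing.

**(a)** On an interval where $r_1>0$ and $w_1>0$:

$$
\begin{cases}\operatorname{var}(w_2,z_2,n_1,\gamma_1,-1),& r_1<h_1,\\ \operatorname{var}(w_2,z_2,n_1),& r_1>h_1.\end{cases}
$$

**(b)** On an interval where $w_2<0<v_2$:

$$
\begin{cases}\operatorname{var}(w_1,z_1,1,-1,1),& r_2>h_2,\\ \operatorname{var}(w_1,z_1,n_2,\gamma_2,1),& l_2<r_2<h_2,\\ \operatorname{var}(w_1,z_1,1),& r_2<l_2.\end{cases}
$$

**(c)** On an interval where $v_1<0<w_1$: $\ \operatorname{var}(w_2,z_2,1)$.

Each counter drops by one at every zero of its first entry.

*Proof.* Let $w_i$ be the first entry. In every case the third entry has the sign of $n_j$.

At a zero of $w_i$ we have $w_i'=z_i$, so one sign change disappears.

At a zero of an interior entry, the count is unchanged if the two neighbours have opposite signs. If they have the same sign, (6) shows that the entry moves to that sign, so the count drops. For the entry $n_j$ this uses $v_j>0$. That inequality is assumed in (b), and in (a) it follows from $n_1=0$ and $w_1>0$. While agent $j$ is saturated, $n_j=\pm\delta v_j$ has no zero, by (6) and (R3).

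It remains to treat the times at which agent $j$ crosses a threshold. In (a), $r_1$ can only cross $h_1$ upward. If $v_1<0$ there, then $n_1>0$ on both sides. If $v_1>0$, then $n_1<0$ afterwards. Either way the new sign sequence is a subsequence of the old one.

In (b), $r_2$ is decreasing. The sequence $(z_1,1,-1,1)$ has the most sign changes possible for its length and its end entries, so crossing $h_2$ cannot increase the count. Crossing $l_2$ produces a subsequence. ∎

### 2.3 The turning-point alternative

**Proposition 4.** Consider a regular solution with $w_1(0)>0$. Let $N_i$ be the number of zeros of $w_i$, and $\nu$ the number of zeros of $r_1$, on $[0,\infty)$. One of the following holds.

- **(A)** $N_1+N_2\le4$.
- **(B)** $N_1+\nu\le4$ and $N_2\le2$.
- **(C)** $a_1>0$, $N_1\in\{2,3\}$, $N_2=3$ and $w_2(0)>0$. The function $r_1$ can vanish only after the third zero of $w_1$. The first zero $s_1$ of $w_1$ precedes the third zero $\tau_3$ of $w_2$, and

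$$
(a_1^2+q_1)\,g_1(r_1(s_1))\,g_2(r_2(\tau_3))\le q_1h_1h_2 . \tag{7}
$$

The proof is in Appendix B. Inequality (7) says that two particular local maxima cannot both reach their thresholds. Without it, the argument below would give twelve contacts instead of ten.

### 2.4 The bound and its sharpness

**Theorem 5 (Ten contacts).** Under Assumption 1 with $d=2$,

$$
\kappa_1+\kappa_2\le10 .
$$

Equality holds for some data of the competition model, and for all data close to these.

*Proof.* *Step 1: passage to the limit.* Label the agents so that $\delta\ge0$, and apply Lemma 2. After passing to a subsequence and possibly reflecting both agents, we may assume that all approximants have $w_1(0)>0$. We may also assume that they satisfy the same alternative of Proposition 4, have the same $N_1,N_2,\nu$, and have turning points that converge in $[0,\infty]$.

The limiting turning points, truncated at $T$, cut $[0,T]$ into $N_i+1$ closed pieces on which $r_i$ is monotone. Some pieces may be single points. A piece meets at most one contact at each threshold. If it meets both thresholds, the approximants of $r_i$ eventually vanish in the corresponding piece. The first piece cannot meet both, because $r_i(0)=0$. Hence

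$$
\kappa_i\le2N_i+1,\qquad \kappa_1\le N_1+\nu+1 .
$$

This gives the bound in cases (A) and (B).

*Step 2: case (C).* Here $\kappa_1\le5$ and $\kappa_2\le7$. A total above ten would require $\kappa_1\ge4$ and $\kappa_2\ge6$.

The function $r_2$ rises, falls, rises and falls, and its first three pieces meet at most five contacts. So $\kappa_2\ge6$ forces the limit of $\tau_3$ to lie before $T$. It also forces $r_2\ge h_2$ at that limit, since otherwise the four pieces meet at most $1+2+1+1$ contacts.

Similarly, $\kappa_1\ge4$ forces $r_1\ge h_1$ at the limit of $s_1$, since otherwise the first two pieces of $r_1$ meet no contact.

The limit of (7) now reads $a_1^2+q_1\le q_1$. This is impossible, because $a_1\ge a_1^{(n)}>0$.

*Step 3: sharpness.* Take

$$
(a_1,a_2)=(0,-1),\quad (b_1,b_2)=(1,-1),\quad \sigma=1,\quad (c_1,c_2)=(4,0),\quad x=(k,1).
$$

Use the box $[-h,h]\times[-\varepsilon,\varepsilon]$ with $h=2\sinh4$, and start (2) at $r=0$, $\eta=(1,-\alpha)$. With $R=r_2/k$, the system is

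$$
r_1'=(4+k)\eta_1+k\eta_2,\quad \eta_1'=g_1(r_1),\quad R'=-R+\eta_1+\eta_2,\quad \eta_2'=\eta_2+g_2(kR).
$$

Its solutions depend continuously on $(\alpha,k,\varepsilon)$, including at $k=0$ and $\varepsilon=0$.

For $k=\varepsilon=0$ we have $r_1=2\sinh2s$ and $\eta_1=\cosh2s$ on $[0,2]$, and $r_1(3)>h$. If also $\alpha=1$, then on $[0,2]$

$$
e^sR(s)=\frac{e^{3s}-1}{6}+\frac{1-e^{-s}}2-\frac{e^{2s}-1}{2}.
$$

This equals $-s^2/2+O(s^3)$ near $0$ and is positive at $s=2$.

Fix $\alpha<1$ close to $1$. Since $R'(0)=1-\alpha>0$, the function $R$ has signs $+,-,+$ at three successive times. Next fix $k>0$ so small that these signs and the inequality $r_1(3)>h$ persist. Then fix $\varepsilon\in(0,\alpha)$ so small that they still persist and $|r_2|>\varepsilon$ at the three times.

Since $|\eta_1|\le1+hs$ and $\eta_2\le-(\alpha-\varepsilon)e^s$, both $r_1$ and $r_2$ tend to $-\infty$. For large $T$ we obtain $\kappa_1\ge1+2$ and $\kappa_2\ge1+2+2+2$. The inequalities used are strict, so they survive small changes of the data. ∎

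**Remark 1.** If $k=0$, then $r_i''=a_i^2r_i+q_ig_i(r_i)$ with $r_i(0)=0$. So either $r_i\equiv0$ or $|r_i|$ is strictly increasing. The finite contact set of [1, Theorem 11] therefore has at most one point.

## 3 Biactive Arcs, Strict Complementarity, and the Inverse Problem

### 3.1 Classification of biactive arcs

**Theorem 6 (Rigidity of biactive arcs).** Let $d=2$, and suppose that some contact is not a single point. Then $a_1a_2<0$, and there is a vertex $u^*$ of the box with

$$
Q_{12}\,b_1b_2\,u_1^*u_2^*>0,\qquad Ay_0+Bu^*=0 .
$$

The contact is an initial interval $[0,t_0]$, on which $y\equiv y_0$ and $u\equiv u^*$.

*Proof.* By Remark 1 we may take $k>0$. After relabelling and reflecting, $r_1\equiv h_1$ on a contact $I$ of positive length. Here $\delta$ may have either sign. Note that $(r,\eta)$ cannot be constant on any subinterval of $I$, by uniqueness for (2) and $r_1(0)=0$.

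By (2) and (3), $r_1''=a_1^2r_1+q_1g_1(r_1)+km_2$. Hence, on $I$,

$$
Z_1=-a_1h_1,\qquad km_2=-(a_1^2+q_1)h_1<0 . \tag{8}
$$

*Step 1: the drifts differ.* Suppose $\delta=0$. Then $g_2(r_2)=m_2$ is a negative constant on $I$.

If this constant exceeds $l_2$, then $r$ is constant on $I$. Since $r$ solves $r''=a_1^2r+Mg(r)$, it is constant everywhere, which is a contradiction.

If the constant equals $l_2$, put $\omega=r_1-h_1$. By (8), at all times

$$
\omega''=a_1^2\omega+q_1\big(g_1(r_1)-h_1\big)+k\big(g_2(r_2)-l_2\big)\ge\beta(s)\,\omega
$$

with a bounded coefficient $\beta\ge0$. Since $\omega=\omega'=0$ on $I$, comparison gives $\omega\ge0$ to the left of $I$. This contradicts $\omega(0)=-h_1$.

*Step 2: agent 2 is saturated.* Suppose agent 2 is free on a subinterval of $I$. There, (4) and (8) give

$$
\gamma_2\eta_2=a_1h_1\Big(\frac{a_1^2+q_1}{k}+\frac{k}{q_1}\Big).
$$

If $\gamma_2=0$, then $a_1=0$, and so $\gamma_2\ge a_2^2=\delta^2>0$, which is absurd. Thus $\gamma_2\neq0$ and $\eta_2$ is constant. By (8), so are $\eta_1$ and $r_2$, which we have excluded.

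Therefore $g_2(r_2)$ equals one of its bounds throughout $I$. As $\delta\ne0$, (8) shows that $\eta$ is constant on $I$. So $v=0$, $w_1=0$ and $w_2'=a_2w_2$ on $I$, and $w_2\ne0$ there.

*Step 3: signs.* In the direction of decreasing $s$, the pair $(w,-v)$ solves a linear system with nonnegative off-diagonal coefficients. So to the left of $I$, both $w_1$ and $w_2$ have, weakly, the sign of $w_2|_I$. Since $r_1$ goes from $0$ to $h_1$, this sign is positive. Hence $r_2\ge0$ on $I$, and so $g_2(r_2)=h_2$ there.

Now $v=0$ gives $a_i\eta_i=h_i$, and the first identity in (8) becomes

$$
\frac{kh_2}{a_2}=-\frac{(a_1^2+q_1)h_1}{a_1}.
$$

Thus $a_1a_2<0$. Finally, keeping $\eta$ and $r_1$ constant while $r_2$ continues to increase solves (2) for all larger $s$. By uniqueness, $I$ extends to $s=T$, that is, to $t=0$. Undoing the reflections gives the sign condition on $u^*$. ∎

### 3.2 A biactive arc in the competition model

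**Example 1.** Take $B=I$, $\sigma=1$, $y_0=(3,5)$ and

$$
a_1=-\tfrac{2}{43},\qquad a_2=\tfrac{250}{409},\qquad x=\big(\tfrac32,1\big),\qquad c_i=1-a_i^2 .
$$

Use the box $[-1,\tfrac6{43}]\times[-\tfrac{1250}{409},1]$, which has $u^*=-Ay_0$ as a vertex. Let $T>\log\frac32$, $t_0=T-\log\frac32$ and $\tau=t-t_0$.

For $\tau\ge0$ set

$$
y_1=4\cosh\tau-\cosh2\tau,\qquad y_2=4\cosh\tau+\cosh2\tau,\qquad \rho=u=\dot y-Ay .
$$

Then $\ddot y=(A^2+Q)y$, which is the differential equation in (1). At $t=T$ we have $y=(215,409)/72$ and $\dot y=(-10,250)/72$, so $\rho(T)=0$. Also $\dot\rho_1\le0<\dot\rho_2$, so $\rho$ moves from $u^*$ to $0$ within the box.

For $\tau\le0$ set $y=y_0$ and $u=u^*$, and continue $\rho$ by $\dot\rho=(0,8e^{-a_2\tau})$. Then (1) holds on $[0,T]$, and $\rho_1\equiv h_1$ on $[0,t_0]$. Strict complementarity thus fails on all but the last $\log\frac32$ time units.

The response is not differentiable at this $x$. Suppose that $u$ had an $L^2$-derivative along $(1+\varepsilon)x$ at $\varepsilon=0$. Then $y$ and $\rho$ would have derivatives in the uniform norm. On $[0,t_0]$ the control is at a vertex, so $\partial_\varepsilon u=0$ and hence $\partial_\varepsilon y=0$ there. Since $u_1=\min(\rho_1,h_1)$ on that interval for small $\varepsilon$ of either sign, also $\partial_\varepsilon\rho_1=0$ there. Differentiating (1) now gives $(Qy_0)_1=0$, whereas $(Qy_0)_1=a_1h_1\ne0$.

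### 3.3 Consequences for the inverse problem

Let $\Psi(x)=(y_x,u_x)$ be the solution of the competition model. The inverse problem of [1] minimizes $F(x,\Psi(x))$ over a compact convex set $X_{\rm ad}\subset\mathbb R^2_+$. Here $F$ is a squared $L^2$ misfit plus a $C^1$ function of $x$.

Call the data *exceptional* if $a_1a_2<0$ and $y_0=-A^{-1}Bu^*$ for one of the two vertices with $b_1b_2u_1^*u_2^*<0$. This condition involves neither $T$ nor the unknown weights.

**Corollary 7.** Suppose the data are not exceptional.

1. For every $x\in\mathbb R^2_+$, the sets $\mathcal T_1$ and $\mathcal T_2$ contain at most ten points in total. The map $\Psi:\mathbb R^2_+\to H^1\times L^2$ is $C^1$.
2. Every local minimizer of the inverse problem is strongly stationary.
3. If $a_1\ne a_2$, $y_0\ne0$ and $(c_1,c_2)\ne0$, then the derivative of $x\mapsto y_x$ is injective wherever $x_1>0$.

*Proof.* The count in 1 follows from Theorems 5 and 6. For differentiability we use the standard norm-gap argument (cf. [14]).

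Let $S:L^2\to L^2$ be the linear part of the control-to-state map, so that $\rho_x=-\sigma^{-1}S^*Q(x)y_x$. Let $P_x$ be componentwise multiplication by the indicator of the inactive set. By [1, Theorem 2], $\Psi$ is locally Lipschitz, so $x\mapsto\rho_x$ is locally Lipschitz in the uniform norm.

The remainder $u_{x+e}-u_x-P_x(\rho_{x+e}-\rho_x)$ is pointwise $O(|e|)$. It is supported where $\rho_x$ is within $O(|e|)$ of a threshold, and the measure of that set tends to zero. So the remainder is $o(|e|)$ in $L^2$, which gives

$$
u_x'e=-K_x^{-1}P_xS^*Q(e)y_x,\qquad K_x=\sigma I+P_xS^*Q(x)SP_x\succeq\sigma I. \tag{9}
$$

By dominated convergence, $P_x$ is strongly continuous in $x$. Hence so is $K_x^{-1}$, and the derivative is continuous.

For 2, at a local minimizer $x$ put

$$
\bar w=-K_x^{-1}P_x(S^*F_y+F_u),\qquad \bar\mu=S\bar w,\qquad \bar\xi=-F_u-\sigma\bar w-S^*\big(F_y+Q(x)\bar\mu\big).
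$$

Then $\bar w$ vanishes on the active set and $\bar\xi$ on the inactive set. By (9), first-order optimality reads $F_x\cdot e+\langle Q(e)y_x,\bar\mu\rangle\ge0$ for all $e\in X_{\rm ad}-x$. These are the conditions of [1, Definition 1] with the upper-level adjoint eliminated. The biactive set is null, so the additional sign conditions of strong stationarity are vacuous.

For 3, suppose $Su_x'e=0$ with $e\ne0$, so that $u_x'e=0$ and $Q(e)\ne0$. Both controls are inactive near $T$, so (9) gives $Q(e)y=0$ there. Thus $y$ stays on a line through the origin near $T$.

We have $\dot y(T)=Ay(T)$, and $y(T)\ne0$ by uniqueness for (2). Since $a_1\ne a_2$, the line is a coordinate axis, say $y_j\equiv0$ near $T$. Then $\rho_j=u_j=0$ there, and (1) gives $x_1y_i(T)=0$ for $i\ne j$. This is a contradiction. ∎

**Remark 2.** Parts 1 and 3 imply that the noiseless misfit grows quadratically near the true weight. This is the growth hypothesis in the noise estimate of [1, Proposition 5].

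## 4 Many Agents with a Common Drift

**Theorem 8 (Horizon-independent bound).** Let $d$ be arbitrary and $A=aI$ with $a\ne0$. There is a constant $K$, depending only on $a$, $B$, $Q$, $\sigma$ and the box, such that $\sum_i\kappa_i\le K$ for every $T>0$ and every $y_0$.

*Proof.* If $M=0$ there are no contacts. Otherwise write $M=\Gamma\Gamma^\top$ with $\Gamma$ injective, and let $p_i$ be the rows of $\Gamma$. By (2), $r$ stays in the range of $M$ and satisfies $r''=a^2r+Mg(r)$. Hence $r=\Gamma\chi$, where

$$
\chi''=a^2\chi+\sum_ip_i\,g_i(p_i\cdot\chi).
$$

By Proposition 9 in Appendix C, $[0,T]$ splits into a bounded number of intervals on which no function $r_i-l_i$ or $r_i-h_i$ changes sign. On each interval, $\chi''$ is an affine function of $\chi$ with symmetric positive definite linear part. So each of these functions is a sum of at most $2d+1$ real exponentials. It either vanishes identically on the interval or has at most $2d$ zeros there. ∎

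**Remark 3.** The constant $K$ is not explicit. For $d\ge3$ we have not proved such a bound when the drifts are unequal or zero, and we do not know whether it can be made to depend on $d$ alone.

## Appendix A Approximation by Regular Solutions

*Proof of Lemma 2.* Perturb the coefficients, without increasing $a_1$, so that (R1) holds. Perturb $\eta(0)$ so that no component of $\eta(0)$ or $Z(0)$ vanishes. Since $w(0)=Z(0)$ and $\psi'(0)=\Delta\eta_1(0)$, the state at any sufficiently small positive time satisfies the open conditions (R2). By continuous dependence, it suffices to prove (R3) for almost every initial point in $\mathbb R^4$.

The thresholds divide $\mathbb R^4$ into nine cells. On each cell, the functions in (R3) are nonconstant and affine, and no two are proportional. For pairs involving $r_i$ or $\eta_i$ this is seen by inspection. For the other pairs it holds because $(r,\eta)\mapsto(w,v)$ is an invertible affine map on each cell. Indeed, a kernel vector of its linear part satisfies $\eta\cdot M\eta+\sum_iD_ir_i^2=0$, so $\eta=0$ and then $Ar=0$.

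The flow is locally Lipschitz. Hence the initial points whose orbits meet a given affine subspace of codimension two form a null set. Discard these sets for all intersections of two of the zero hyperplanes. Do the same for the tangency set of each hyperplane that is not invariant under the affine field of the cell. Discard also the hyperplanes themselves.

Threshold hyperplanes are never invariant, so the remaining orbits cross them transversally. If such an orbit met an invariant hyperplane, it would have lain on it since $s=0$ or since its last threshold crossing. Both possibilities have been discarded. ∎

## Appendix B Proof of the Turning-Point Alternative

We prove Proposition 4. Three facts are used repeatedly.

- At a zero of $w_i$, the sign of $z_i$ is the new sign of $w_i$.
- The function $v_i$ can change sign only while agent $i$ is free, and only to the sign of $w_i$.
- Once $W'\ge0$ or $W'\le0$, neither $w_1$ nor $w_2$ has a further zero.

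The first two follow from (6) and (R3), and the third from Lemma 1 and (R3). By (R2), $r_1(0)$ and $Z_1(0)$ are positive.

### B.1 The case $\eta_2(0)>0$

By (3), $Z_2(0)>0$, so $r_2(0)>0$ and $w_2(0)>0$. Thus $W\ge0$ at all times.

If $a_1>0$, then $w_1=a_1r_1+Z_1$ stays positive, and counter (a) gives $N_2\le4$. If $a_1<0$, then $a_2<0$, and (2), (3) give $v_2(0)>0$ and $z_1(0)>0$. So $W'\ge0$ and $N_1=N_2=0$. In both cases (A) holds.

### B.2 Preliminaries when $\eta_2(0)<0$

Now $\eta_1(0)>0$. By (2) and (5), $\eta_1$ and $\psi$ stay positive up to and including the first zero of $r_1$.

At that zero, $\psi>0$ gives $r_2<0$, and $Z_1=w_1<0$ gives $\eta_2<0$. Hence $W\le0$ from then on, and $\nu\le1$. If $a_1>0$, then also $w_1<0$ from then on. Therefore

$$
\text{if $a_1>0$, then $r_1$ can vanish only after the last zero of $w_1$, and only if $N_1$ is odd.} \tag{10}
$$

Next we show that

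$$
\text{if $a_1>0$ and $w_1\le0\le w_2$ at some time, then $a_2,\ r_2,\ \eta_2,\ v_2<0$ at that time.} \tag{11}
$$

Suppose first that $r_1>0$. Then $Z_1<0$, so $\eta_2<0$. Also $\psi'\le0$, so the two expressions in (5) give $a_2<0$ and $r_2<0$. Suppose instead that $r_1\le0$. Then $r_2,\eta_2,Z_2<0$ by the preceding paragraph, (R3) and (3), so $w_2\ge0$ forces $a_2<0$. In both cases $v_2=-a_2\eta_2+g_2(r_2)<0$.

### B.3 Up to the first maximum of $r_1$

Counter (a) is at most $3$ at $s=0$. Indeed, the value $4$ would require $w_2<0$, $z_2>0$ and $n_1<0$. The last inequality gives $v_1>0$, so $a_1<0$ by (R2), and hence $a_2<0$. By (R2) again, $r_2$, $Z_2$ and $m_1$ are negative. Then (3) gives $z_2<0$, a contradiction.

So $w_2$ has at most three zeros before the first zero $s_1$ of $w_1$. If $w_1$ has no zero, (A) holds. Otherwise $z_1(s_1)<0$, and we claim that $w_2(s_1)<0$.

If $a_1<0$, then $v_1>0$ on $[0,s_1]$. The equation $\psi''=a_2\psi'+\delta q_2w_1+\Delta v_1$ keeps $\psi'$ positive there. Since $\psi'(s_1)=-kw_2(s_1)$, the claim follows.

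If $a_1>0$, suppose that $w_2(s_1)>0$. By (11), $a_2<0$ and $r_2,v_2<0$ at $s_1$, so $v\cdot w<0$ at $s_1$. Moreover $\eta_2<0$ on $[0,s_1]$. Otherwise, at its first zero we would have $r_2>0$ and $Z_1>0$, hence $W\ge0$ thereafter, contrary to $Z_1(s_1)<0$.

Since $r_2$ and $w_2$ have the same sign at $0$ while $r_2(s_1)<0<w_2(s_1)$, the function $w_2$ has a last zero before $s_1$. There $r_2<0$, so $v_2<0$. Also $z_2>0$, so $v_1>0$. Thus $v\cdot w>0$ at that zero, contrary to Lemma 1. This proves the claim.

If $v_2(s_1)<0$, then $W'(s_1)\le0$ and (A) holds.

Assume from now on that $v_2(s_1)>0$. Then $z_1(s_1)<0$ gives $v_1(s_1)<0$. It follows from (2) that $a_1>0$, and from the second fact above that $v_1<0$ on $[0,s_1]$. Counter (c) starts at no more than $2$ and ends at no less than $1$. So $w_2$ has at most one zero before $s_1$.

### B.4 After the first maximum

By (10), $N_1\le4$ implies $N_1+\nu\le4$. To obtain (B), it therefore suffices to show $N_1\le4$ and $N_2\le2$.

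Let $\tau\le\infty$ be the first zero of $w_2v_2$ after $s_1$. Counter (b) is at most $3$ just after $s_1$, so $w_1$ has at most four zeros $s_1<s_2<\cdots$ before $\tau$. At each odd-numbered one, $z_1<0<v_2$. Hence $v_1<0$ there, and it stays negative while $w_1\le0$.

If $\tau=\infty$, (B) holds. Otherwise there are three cases.

*Case 1: $w_1(\tau)<0$.* By (11), $w_2(\tau)\ne0$, so $v_2(\tau)=0$. Then $z_1(\tau)=q_1v_1(\tau)<0$ and $W'(\tau)\le0$. This gives (B).

*Case 2: $w_1(\tau)>0$ and $w_2(\tau)=0$.* Suppose that $w_1w_2$ has a next zero $\tau'$. On $[\tau,\tau']$ we have $w_2\ge0$ and $v_2>0$, so (11) excludes $w_1(\tau')=0$. Hence $w_2(\tau')=0$ and $z_2(\tau')<0$.

This gives $v_1(\tau')<0$, and therefore $v_1<0$ on $[\tau,\tau']$. But counter (c) equals $0$ just after $\tau$ and cannot drop at $\tau'$. So there is no further zero, and (B) holds.

*Case 3: $w_1(\tau)>0$ and $v_2(\tau)=0$.* Agent 2 is free at $\tau$, and $n_2(\tau)=w_2(\tau)<0$. So counter (b) is at least $2$ just before $\tau$, and $w_1$ has exactly two zeros before $\tau$. Let $s_3\le\infty$ be the next one.

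By (10), $r_1>0$ up to $s_3$. Just after $s_2$ we have $w_2<0<n_1$, so counter (a) is at most $2$. Hence $w_2$ has at most two zeros in $(s_2,s_3)$.

We claim that $W'(s_3)\le0$ if $s_3<\infty$. If $w_2$ has no zero in $(s_2,s_3)$, then $w_2,v_2<0$ at $s_3$, and the claim holds. Otherwise, at the first such zero we have $z_2>0>v_2$, so $v_1>0$ and $v\cdot w>0$. Both inequalities persist up to $s_3$. There $z_1<0$ gives $v_2<0$, and then $v\cdot w>0$ gives $w_2<0$.

Thus $N_1\le3$ and $N_2\le3$. If $N_2\le2$, (B) holds. If $N_2=3$, then $w_2$ has exactly one zero before $s_1$, so $w_2(0)>0$. At its third zero $\tau_3<s_3$ we have $z_2<0<v_1$, and so $v_2<0$. Only (7) remains to be proved.

### B.5 The two maxima

Put $G_1=g_1(r_1(s_1))>0$ and $G_2=g_2(r_2(\tau_3))$. We may assume $G_2>0$.

At $\tau_3$ we have $\eta_1>0$, and the relations $w_2=0$, $v_2<0$, $v_1>0$ give

$$
-q_2\eta_2=k\eta_1+a_2r_2,\qquad G_2<a_2\eta_2,\qquad a_1\eta_1<h_1 .
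$$

The first two are incompatible with $a_2>0$. So $a_2<0$, and

$$
G_2<\frac{|a_2|\,k\,h_1}{q_2a_1}.
$$

At $s_1$, the relations $w_1=0$, $v_1<0$, $v_2>0$ give

$$
-k\eta_2=a_1r_1+q_1\eta_1,\qquad a_1\eta_1>G_1,\qquad a_2\eta_2<h_2 .
$$

Since $r_1(s_1)\ge G_1$, these imply

$$
(a_1^2+q_1)G_1<\frac{a_1k\,h_2}{|a_2|}.
$$

Multiplying the two bounds and using $k^2\le q_1q_2$ gives (7). ∎

## Appendix C Piecewise Affine Second-Order Systems

Consider, in a Euclidean space,

$$
\ddot\chi=f(\chi):=H\chi+f_0+\sum_{i}p_i\operatorname{proj}_{I_i}(p_i\cdot\chi). \tag{12}
$$

Here $H$ is symmetric positive definite, the sum is finite, and each $I_i\ne\mathbb R$ is a closed interval with nonempty interior. A *kink* is a pair $(i,\ell)$, where $\ell$ is a finite endpoint of $I_i$.

We use one published result, which follows from [5] by homogeneity; see also [7].

> **Local switching bound.** Let a continuous vector field be linear on each closed cell of a finite arrangement of hyperplanes through the origin. There is $K_0$ such that every trajectory of duration at most one splits into at most $K_0$ pieces, each contained in a closed cell.

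**Proposition 9.** There is $K$, depending only on the data in (12), with the following property. For every solution, every compact time interval splits into at most $K$ intervals on which no kink function $p_i\cdot\chi-\ell$ changes sign.

*Proof.* We use induction on the number of kinks; with no kinks there is nothing to prove. The constants $c,C>0$ below do not depend on the solution or on the time interval.

*Step 1: normalization.* Project orthogonally onto the span of all vectors $H^np_i$, $n\ge0$. This preserves the form of (12) and the functions $p_i\cdot\chi$. So we may assume that these vectors span the space. The map $f$ is strongly monotone, so after a translation $f(0)=0$.

Put $\theta=0$ if every kink now has $\ell=0$, in which case $f$ is positively homogeneous. Put $\theta=1$ otherwise.

Write $f$ as an affine map plus terms $\pm p_i(p_i\cdot\chi-\ell)^+$. Multiply the constant term and each $\ell$ by $\theta$, and call the result $f(\chi,\theta)$. Then $\zeta=(\chi,\dot\chi,\theta)$ solves an equation $\dot\zeta=\mathcal F(\zeta)$. The field $\mathcal F$ is continuous, and linear on the cells cut out by the hyperplanes $p_i\cdot\chi=\ell\theta$. Let $L>0$ be a Lipschitz constant of $\mathcal F$. We may assume $\zeta\ne0$.

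*Step 2: a monotone quantity for every rate.* For $\mu\in\mathbb R$ put $\xi_\mu=e^{-\mu t}|\dot\zeta-\mu\zeta|$. We construct a function $E_\mu$ satisfying

$$
\dot E_\mu\ge c\,\xi_\mu^2,\qquad |E_\mu|\le C\xi_\mu^2, \tag{13}
$$

with constants that may depend on $\mu$. For $\mu=0$, take $E_0=\dot\chi\cdot\ddot\chi$ and use strong monotonicity of $f$.

For $\mu\ne0$, put $X=e^{-\mu t}\chi$ and $\vartheta=e^{-\mu t}\theta$. Define $U$ by $U(0)=0$ and $\nabla U(X)=f(X,0)-\mu^2X$. Then

$$
\ddot X+2\mu\dot X=\nabla U(X)+O(\vartheta),
$$

so $\xi_\mu$ is comparable to $|\dot X|+|\nabla U(X)|+\vartheta$.

On each of finitely many cones, $U=\frac12X\cdot GX$ and $\nabla U=GX$ with $G$ symmetric. Since $X\cdot GX=GX\cdot G^\dagger GX$, where $G^\dagger$ is the pseudoinverse, we get $|U|\le C|\nabla U|^2$. Set

$$
E_\mu=\mu\Big(U(X)-\tfrac12|\dot X|^2\Big)+\varepsilon\,\dot X\cdot\nabla U(X)-\Lambda\mu\,\vartheta^2 .
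$$

The derivatives of the three terms are, respectively,

$$
2\mu^2|\dot X|^2+O(\vartheta|\dot X|),\qquad
\varepsilon|\nabla U|^2+\varepsilon\,O\big((|\dot X|+\vartheta)|\nabla U|+|\dot X|^2\big),\qquad
2\Lambda\mu^2\vartheta^2 .
$$

Young's inequality gives (13) for small $\varepsilon$ and large $\Lambda$.

*Step 3: growth or decay.* The function $\xi_\mu$ is the speed of $e^{-\mu t}\zeta$, which solves an autonomous Lipschitz equation. Hence $|\dot\xi_\mu|\le C\xi_\mu$.

If $E_\mu(s)\ge0$, then (13) gives $E_\mu(s+1)\ge c\,\xi_\mu(s)^2$, and $E_\mu$ grows exponentially afterwards. The same argument applies backward from a time at which $E_\mu\le0$. So there is $\beta_\mu>0$ such that, for $s\le t$,

$$
\begin{aligned}
E_\mu(s)\ge0&\ \Longrightarrow\ \xi_\mu(t)\ge c\,e^{\beta_\mu(t-s)}\xi_\mu(s),\\
E_\mu(t)\le0&\ \Longrightarrow\ \xi_\mu(t)\le C\,e^{-\beta_\mu(t-s)}\xi_\mu(s).
\end{aligned} \tag{14}
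$$

*Step 4: the curve $\zeta/|\zeta|$ has bounded length.* If some $\xi_\mu$ vanishes at one time, it vanishes identically and the curve is constant. Assume this does not happen.

By connectedness, choose $\mu_0=-2L,\ \mu_1,\dots,\ \mu_m=2L$ so that consecutive open intervals $(\mu_j-\beta_{\mu_j},\mu_j+\beta_{\mu_j})$ intersect. Since $\xi_{\mu_0}\to0$ as $t\to-\infty$, we have $E_{\mu_0}\ge0$ everywhere. Likewise $E_{\mu_m}\le0$ everywhere.

Each $E_{\mu_j}$ is increasing, so the time interval splits into at most $m$ intervals on which none of them changes sign. On each of these there is $j$ with $E_{\mu_j}\ge0\ge E_{\mu_{j+1}}$. By (14), the ratio

$$
\phi=\frac{|\dot\zeta-\mu_j\zeta|}{|\dot\zeta-\mu_{j+1}\zeta|}
$$

satisfies $\phi(t)\ge c\,e^{\beta(t-s)}\phi(s)$ for $s\le t$ in that interval, where $\beta=\mu_j+\beta_{\mu_j}-\mu_{j+1}+\beta_{\mu_{j+1}}>0$.

For every $\mu$, the speed of $\zeta/|\zeta|$ is at most $|\dot\zeta-\mu\zeta|/|\zeta|$. The numerator and denominator of $\phi$ are both at most $C|\zeta|$, so this speed is at most $C\min(\phi,1/\phi)$. Splitting at the first time when $\phi\ge1$, if there is one, shows that its integral is at most $C$.

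*Step 5: a nearly constant direction avoids a kink.* There is $\varepsilon_0>0$ with the following property. If $\zeta/|\zeta|$ has length at most $\varepsilon_0$ on a time interval of duration at least one, then some kink function has no zero on that interval.

Otherwise, normalization and compactness give a nonzero solution of $\dot\zeta=\mathcal F(\zeta)$ with $p_i\cdot\chi=\ell\theta$ on $[0,1]$ for every kink. Here $\theta\ge0$, and $\theta=0$ if every $\ell$ is zero.

All the projection terms are then constant, so $\dddot\chi=H\dot\chi$ and $p_i\cdot\dot\chi=0$. Differentiating repeatedly gives $H^np_i\cdot\dot\chi=0$ for all $n$ and $i$, so $\dot\chi=0$. Thus $f(\chi,\theta)=0=f(0,\theta)$, and strong monotonicity gives $\chi=0$. Finally $\ell\theta=0$ for every kink, so $\theta=0$. This contradicts $\zeta\ne0$.

*Step 6: induction.* By Step 4, the time interval splits into a bounded number of intervals on which $\zeta/|\zeta|$ has length at most $\varepsilon_0$. The local switching bound handles those of duration at most one.

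On each of the others, $p_i\cdot\chi$ avoids $\ell$ for some kink $(i,\ell)$. There we can replace $\operatorname{proj}_{I_i}$ either by the constant $\ell$ or by the projection onto the interval obtained by moving the endpoint $\ell$ to infinity. If that interval is $\mathbb R$, the term is absorbed into $H$.

The result is one of finitely many equations of the form (12), each with fewer kinks. The kink functions that were removed do not change sign on the time interval. The induction hypothesis completes the proof. ∎
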